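\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\OPT{\mathrm{OPT}}
\def\cS{\mathcal{S}}

\begin{document}

\title{The Approximation Threshold of Generalized Multi-Source Weber Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how closely an efficient algorithm can approach the global optimum of the multi-source Weber problem when distances are measured by an arbitrary, possibly very asymmetric, polyhedral gauge. Let $m$ be the number of demand points. First, we give a deterministic polynomial-time algorithm in $\R^n$ with approximation ratio $n^3\exp(O(\sqrt{\ln m\ln\ln m}))$, independently of the gauge. Second, we show that in the plane the ratio $1+\varepsilon$ is attainable in quasi-polynomial time. Third, we prove that the square root in the first bound is optimal from dimension three on. Unless NP has quasi-polynomial algorithms, the ratio $\exp((\ln m)^{1/2-\varepsilon})$ cannot be attained in $\R^3$, even in quasi-polynomial time and even for gauges with at most $37$ facets.
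\end{abstract}

\section{Introduction}

In the multi-source Weber problem one places $k$ centers so that the total distance from $m$ demand points to their nearest centers is as small as possible. Long, Nam, Tran and Van \cite{LNTV} study the generalized problem (GMWP), in which the Euclidean norm is replaced by the Minkowski gauge $\rho_F$ of a convex body $F$. A gauge need not be symmetric. It can therefore describe travel in a current or on a slope, as well as quantile losses and tropical distances; see \cite{CP,Plastria}. The authors of \cite{LNTV} prove that global solutions exist, and they compute candidates by smoothing and a boosted difference of convex functions algorithm. Later papers treat stability \cite{HLNY}, other smoothings \cite{Van}, and constraints \cite{LN}. The algorithms in this line of work are local methods. This leaves a basic question: how close to the global optimum can one provably get?

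For symmetric distances in fixed dimension the answer is known. The planar Euclidean problem is NP-hard \cite{MS}, but it has a polynomial-time approximation scheme \cite{ARR}. There are now near-linear schemes in every fixed dimension and in doubling metrics \cite{CFS,CKSS}. For a gauge, the inequalities $\rho_F(x)/\|F^\circ\|\le\|x\|_2\le\|F\|\rho_F(x)$ turn a Euclidean scheme into the ratio $(1+\varepsilon)\|F\|\|F^\circ\|$. Here $\|F\|$ and $\|F^\circ\|$ are the largest Euclidean norms of points in $F$ and in its polar set. Their product, which controls asymmetry in \cite{LNTV}, is unbounded already in the plane. Sampling schemes such as \cite{JKS} also assume approximate symmetry. At the other extreme, a direct reduction from set cover shows that $k$-median with arbitrary asymmetric distances admits no approximation ratio depending only on the number of points, unless $\mathrm P=\mathrm{NP}$. Guarantees in that setting require extra centers \cite{LV}. To our knowledge, the place of gauges between these extremes has not been determined.

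We show that it depends on the dimension. The gauge is part of the input, all demand points have unit weight, and no extra centers are allowed.
\begin{itemize}
\item In $\R^n$ the ratio $n^3\exp(O(\sqrt{\ln m\ln\ln m}))$ is attainable in polynomial time (Theorem~\ref{thm:upper}).
\item In $\R^2$ the ratio $1+\varepsilon$ is attainable in quasi-polynomial time (Theorem~\ref{thm:plane}).
\item In $\R^3$ every constant ratio is NP-hard. The ratio $\exp((\ln m)^{1/2-\varepsilon})$ is impossible unless NP has quasi-polynomial algorithms (Theorem~\ref{thm:lower}).
\end{itemize}
Thus, under the last assumption, the approximation threshold in every fixed dimension $n\ge3$ is
\[
\exp\big((\ln m)^{1/2+o(1)}\big).
\]
The lower bound applies in particular to any DC algorithm, with any line search and restart rule, whose total running time is quasi-polynomial.

Several of our tools are classical. Shifted grids and the associated trees come from \cite{Arora,ARR,Bartal}, and the balance between the number of scales and the loss per scale is familiar from \cite{AKPW}. Hardness was amplified by recursion on a tree in \cite{HK}. The combinatorial pattern of one level of our construction is close to the proof by Lucke and Mann \cite{LM} that it is NP-hard to lower the independence number of a chordal graph by few deletions. The main new ingredients are a rounding procedure for hitting subtrees and a three-dimensional gauge under which moving one center forces many centers at the next smaller scale to move.

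Section~\ref{sec:prelim} fixes the notation and prepares the instance. Section~\ref{sec:upper} gives the algorithm for all dimensions, and Section~\ref{sec:plane} treats the plane. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:con} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}

We write $e^1,\dots,e^n$ for the unit vectors of $\R^n$ and $\mathbf 1$ for their sum. Diameters are measured in the maximum norm $\|\cdot\|_\infty$.

\begin{definition}
Let $F\subset\R^n$ be compact and convex with $0\in\operatorname{int}F$. Its \emph{gauge} is $\rho(x)=\rho_F(x)=\inf\{t\ge0\mid x\in tF\}$. For a finite set $X\subset\R^n$ put $d(p,X)=\min_{x\in X}\rho(x-p)$, with $d(p,\emptyset)=\infty$.
\end{definition}

The gauge is continuous, positively homogeneous and subadditive. Given distinct demand points $a^1,\dots,a^m$ and an integer $k$, the GMWP is
\begin{equation}\label{eq:gmwp}
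\OPT=\min\Big\{f_F(X)=\sum_{i=1}^m d(a^i,X)\ \Big|\ X\subset\R^n,\ |X|\le k\Big\}.
\end{equation}
The minimum is attained \cite[Section~3]{LNTV}. We assume $m\ge3$ and $1\le k<m$. The input consists of $k$, the rational points $a^i$, and rational linear inequalities defining the polytope $F$. An algorithm has \emph{ratio} $\alpha$ if it always returns a feasible $X$ with $f_F(X)\le\alpha\,\OPT$. A running time is \emph{quasi-polynomial} if it is $\exp((\ln N)^{O(1)})$ on inputs of length $N$.

The first lemma is the barycentric spanner construction of Awerbuch and Kleinberg \cite{AK}. It does not remove the asymmetry, but it makes all moves into the positive orthant cheap.

\begin{lemma}\label{lem:basis}
In polynomial time one can find a linear change of coordinates after which $e^1,\dots,e^n\in F\subset[-2,2]^n$. In these coordinates,
\begin{equation}\label{eq:norm}
\|x\|_\infty\le2\rho(x)\ \text{ for all }x,\qquad \rho(x)\le\|x\|_1\ \text{ for all }x\ge0.
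\end{equation}
\end{lemma}

\begin{proof}
Start with a basis consisting of small multiples of the unit vectors that lie in $F$. As long as replacing one basis vector by a vertex of $F$ more than doubles the absolute value of the determinant, make the replacement. Each step requires $2n$ linear programs. The number of steps is polynomial because the vertices have polynomial bit length. At the end, Cramer's rule shows that every point of $F$ has coordinates in $[-2,2]$. This gives the first inequality, and subadditivity gives the second.
\end{proof}

In Sections~\ref{sec:upper} and~\ref{sec:plane} we assume \eqref{eq:norm}. Since two demand points share a center,
\[
\tfrac12\min_{i\ne j}\|a^i-a^j\|_\infty\le\OPT\le f_F(\{a^1\}).
\]
Given a positive integer $U$, we can therefore try polynomially many scalings of the demand points by powers of two and keep the best output. So we may also assume
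\begin{equation}\label{eq:U}
U/4\le\OPT\le U/2.
\end{equation}

\begin{definition}
Let $\Lambda\ge2$ be an integer, and let $h$ be the least integer with $L:=\Lambda^h\ge8mnU$. For a \emph{shift} $\xi\in\{0,\dots,L-1\}$ and $0\le g\le h$, the \emph{cells of level $g$} are the sets $\xi\mathbf 1+\Lambda^g(v+[0,1)^n)$ with $v\in\Z^n$. The shift is \emph{admissible} if each cube $a^i+[-2U,2U]^n$ lies in one cell of level $h$. In that case, for a nonempty subset $S$ of one of these cubes, $D(S)$ denotes the side of the smallest cell containing $S$.
\end{definition}

\begin{lemma}\label{lem:shift}
Let $S_1,\dots,S_r$ be nonempty compact sets, each contained in one of these cubes. Suppose that $\operatorname{diam}S_j\le t_j$, where $t_j$ is a positive integer. Then some admissible shift satisfies $\sum_jD(S_j)\le4nh\Lambda\sum_jt_j$.
\end{lemma}

\begin{proof}
Choose $\xi$ uniformly. Call a set \emph{cut at level $g$} if it lies in no cell of that level. An interval $(a,b]$ of length at most an integer $t$ contains at most $t$ integers, and each is congruent to $\xi$ modulo $\Lambda^g$ with probability $\Lambda^{-g}$. Hence a compact set of diameter at most $t$ is cut with probability at most $nt\Lambda^{-g}$. In particular, $\xi$ is admissible with probability at least $1/2$. For admissible $\xi$,
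\[
D(S_j)\le1+\sum_{g=0}^{h-1}\Lambda^{g+1}\,[S_j\text{ is cut at level }g].
\]
The right side has expectation at most $2nh\Lambda t_j$. Conditioning on admissibility at most doubles it.
\end{proof}

\section{Approximating the Generalized Multi-source Weber Problem in Any Dimension}\label{sec:upper}

Replacing $\rho$ by a tree metric would lose a factor that depends on the asymmetry. Instead, we record exactly which balls $a^i+tF$ intersect, and represent each ball by a subtree of a tree of cells. We first solve the resulting problem on trees.

\subsection{Hitting Subtrees of a Shallow Tree}

A \emph{subtree} of a rooted tree $T$ is a nonempty connected set of vertices. For an indexed family $\cS$ of subtrees and $z\in[0,1]^{\cS}$, define
\[
\varphi(\cS,z)=\max\Big\{\sum_{S\in\mathcal I}(1-z_S)\ \Big|\ \mathcal I\subset\cS\text{ consists of pairwise disjoint subtrees}\Big\}.
\]
This is a maximum-weight independent set problem in a chordal graph, so it can be solved in polynomial time \cite{Frank}.

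\begin{lemma}\label{lem:scale}
Let $c\ge0$ be an integer and $0<\theta\le1$. If $\varphi(\cS,z)\le c+1-\theta$, then $z'_S=\min\{1,z_S/\theta\}$ satisfies $\varphi(\cS,z')\le c$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be a disjoint subfamily. We may discard its members with $z'_S=1$ and then assume $|\mathcal I|\ge c+1$. We have
\[
\sum_{S\in\mathcal I}z_S\ge|\mathcal I|-c-1+\theta\ge\theta(|\mathcal I|-c).
\]
Dividing by $\theta$ gives $\sum_{S\in\mathcal I}(1-z'_S)\le c$.
\end{proof}

\begin{proposition}\label{prop:round}
Let $T$ have at most $\ell$ levels, and let $N\ge2$ bound both its number of vertices and $|\cS|$. Let $w_S\ge0$ and $z_S\in[0,1]$ be rational, and let $c\ge\varphi(\cS,z)$ be an integer. In polynomial time one can find at most $c$ vertices such that
\begin{enumerate}[\rm(a)]
\item every $S$ with $z_S=0$ is hit, that is, contains a chosen vertex;
\item the members that are not hit have total weight at most $\beta^\ell\sum_Sw_Sz_S$.
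\end{enumerate}
Here $\beta=2+16p(1+\ln N)$ and $p=\lceil\log_2(8N)\rceil$.
\end{proposition}

\begin{proof}
We use induction on $\ell$. The argument includes the case $\ell=1$, in which all sums over children are empty.

For a child $\nu$ of the root, let $T_\nu$ consist of $\nu$ and its descendants, and let $\cS_\nu$ be the family of members contained in $T_\nu$. Put
\[
\varphi_\nu=\varphi(\cS_\nu,z),\quad c_\nu=\lceil\varphi_\nu-\tfrac12\rceil,\quad \varepsilon_\nu=\max\{0,c_\nu-\varphi_\nu\}<\tfrac12,\quad W_\nu=\sum_{S\in\cS_\nu}w_Sz_S.
\]
Let $\sigma=\sum_\nu\varepsilon_\nu$ and $W=\sum_\nu W_\nu$. Since $\sum_\nu\varphi_\nu\le c$, we have $\sum_\nu c_\nu\le c+\lfloor\sigma\rfloor$.

We shall give each child a budget and a number $\theta_\nu$, rescale $z$ by Lemma~\ref{lem:scale}, and apply the induction hypothesis in $T_\nu$. The \emph{default choice} is the budget $c_\nu$ with $\theta_\nu=1/2$. It is allowed because $\varphi_\nu\le c_\nu+1/2$. It suffices to arrange that at most $c$ vertices are used, that every member containing the root with $z_S<1/2$ is hit, and that
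\begin{equation}\label{eq:goal}
\sum_\nu W_\nu/\theta_\nu\le\beta W.
\end{equation}
Indeed, rescaling preserves zeros, which gives (a). The missed members inside the $T_\nu$ weigh at most $\beta^{\ell-1}\beta W$, and a missed member containing the root has $w_S\le2w_Sz_S$. This gives (b).

\smallskip
\emph{Case 1: $\sigma\ge1/4$.} Let $q=\lfloor\sigma\rfloor+1$. More than $2\sigma$ children, hence at least $q$, have $\varepsilon_\nu>0$. Order them by increasing $W_\nu/\varepsilon_\nu$, and let $\gamma$ be the $q$-th value. The children after the first $q-1$ have $\sum\varepsilon_\nu\ge\sigma-(q-1)/2\ge\sigma/2$. Hence $W\ge\gamma\sigma/2$ and
\[
q\gamma\le2(\sigma+1)W/\sigma\le10W.
\]
Give each of the first $q$ children the budget $c_\nu-1\ge0$ and $\theta_\nu=\varepsilon_\nu$. This is allowed because $\varphi_\nu=c_\nu-\varepsilon_\nu$. Make the default choice for the others. The budgets add up to at most $c-1$, so we can also choose the root. The sum in \eqref{eq:goal} is at most $12W$.

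\smallskip
\emph{Case 2: $\sigma<1/4$ and $\sum_\nu c_\nu\le c-1$.} Choose the root, and make the default choice for every child.

\smallskip
\emph{Case 3: $\sigma<1/4$ and $\sum_\nu c_\nu=c$.} Let $\mathcal R$ be the family of members $S$ that contain the root and have $z_S<1/2$. These must now be hit inside the trees $T_\nu$. For $S\in\mathcal R$, let $\cS_\nu^S$ consist of the members of $\cS_\nu$ disjoint from $S$, and put $\delta_{\nu,S}=c_\nu-\varphi(\cS_\nu^S,z)$. From $1-z_S+\sum_\nu\varphi(\cS_\nu^S,z)\le c$ we get $\sum_\nu\delta_{\nu,S}>1/2$. If $\nu\notin S$, then $S$ misses $T_\nu$ and $\delta_{\nu,S}\le\varepsilon_\nu$. Summing only over the children that lie in $S$, we obtain
\begin{equation}\label{eq:delta}
\sum_{\nu\in S}\delta_{\nu,S}>\tfrac14 .
\end{equation}

Consider the following set cover problem on $\mathcal R$. For $\theta\in\{2^{-1},\dots,2^{-p}\}$, the pair $(\nu,\theta)$ costs $W_\nu/\theta$ and covers those $S$ with $\nu\in S$ and $\delta_{\nu,S}\ge\theta$. We claim that the values $16\theta$ form a fractional cover. This is clear for $S$ if some term in \eqref{eq:delta} is at least $1/2$. Otherwise, the terms below $2^{-p}$ contribute at most $1/8$. Every other term yields a covering pair with $\theta\ge\delta_{\nu,S}/2$, and the values of these pairs add up to at least $1$.

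This fractional cover costs $16pW$. The greedy algorithm finds a cover whose cost is at most $1+\ln N$ times that of any fractional cover \cite{Chvatal}. Let $\theta_\nu$ be the smallest $\theta$ for which $(\nu,\theta)$ is selected, or $1/2$ if there is none. Then \eqref{eq:goal} holds, and the pairs $(\nu,\theta_\nu)$ cover $\mathcal R$.

For each $S$ covered by $(\nu,\theta_\nu)$, add the subtree $S\cap T_\nu$ to $\cS_\nu$, with $z$-value and weight zero. The enlarged family has at most $N$ members. All added subtrees contain $\nu$, so a disjoint subfamily uses at most one of them. The value of $\varphi$ for the enlarged family is therefore at most
\[
\max\Big\{\varphi_\nu,\ \max_S\,(1+c_\nu-\delta_{\nu,S})\Big\}\le c_\nu+1-\theta_\nu,
\]
where $S$ ranges over the covered members. We may thus rescale and recurse with budget $c_\nu$. By (a) for the children, all members of $\mathcal R$ are hit.

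\smallskip
The recursion makes one call per vertex. Rescaling by $\varepsilon_\nu$ or by one of the numbers $2^{-j}$ does not increase the common denominator of $z$. Hence the running time is polynomial.
\end{proof}

\subsection{The Algorithm}

Let $U=2^J$ satisfy $m\le U<2m$, and let $\Lambda=n\lceil\exp\sqrt{\ln m\ln\ln m}\,\rceil$. Consider the balls
\[
B_{i,j}=a^i+2^jF\qquad(1\le i\le m,\ 0\le j\le J).
\]
By linear programming, choose a common point of every two balls that intersect. Let $\Pi$ consist of these points and the demand points. Perform the following steps for every admissible shift, and return the best result.

\begin{enumerate}[label=\underline{Step \arabic*:},leftmargin=*]
\item Let $T$ be the inclusion tree of the cells that meet $\Pi$, with an extra root above level $h$. Put $D_{i,j}=D(B_{i,j})$. Let $S_{i,j}$ be the set of cells of side at most $D_{i,j}$ that meet $\Pi\cap B_{i,j}$. Put $w_{i,j}=D_{i,j+1}$ for $j<J$, and $w_{i,J}=0$.
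\item Minimize $\sum w_{i,j}z_{i,j}$ over $y\ge0$ and $0\le z\le1$ subject to
\[
\sum_{C\in T}y_C\le k,\qquad z_{i,j}+\sum_{C\in S_{i,j}}y_C\ge1,\qquad z_{i,J}=0.
\]
Abandon the run if this program is infeasible.
\item Apply Proposition~\ref{prop:round} with $c=k$. For each chosen cell $C$, place a center at the coordinatewise largest point $x^C$ of its closure.
\end{enumerate}

\begin{theorem}\label{thm:upper}
This deterministic algorithm runs in polynomial time and has ratio $n^3\exp(O(\sqrt{\ln m\ln\ln m}))$ for problem \eqref{eq:gmwp}. The implied constant is absolute.
\end{theorem}

\begin{proof}
Each $S_{i,j}$ is a subtree whose top vertex is the smallest cell containing $B_{i,j}$. The constraints in Step~2 imply $\varphi(\{S_{i,j}\},z)\le k$, so Step~3 is legitimate. There are $L\le8mnU\Lambda$ shifts, and the running time is polynomial.

Let $X^*$ be optimal, and put $r_i=d(a^i,X^*)\le U$. If two balls intersect, their subtrees share the level-$0$ cell of the chosen common point. Pairwise intersecting subtrees of a tree have a common vertex. Hence, for each $x\in X^*$, a single vertex hits the subtrees of all balls containing $x$. So $k$ vertices hit every $S_{i,j}$ with $2^j\ge r_i$. It follows that the linear program is feasible, with value at most $\sum_i\sum_{j:\,2^j<r_i}D_{i,j+1}$.

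Next consider the output $X$. Fix $i$, and let $j$ be the least index for which $S_{i,j}$ contains a chosen cell $C$. It exists because $z_{i,J}=0$. Take $b\in C\cap B_{i,j}$. Then $x^C-b\ge0$. Also $D_{i,j}\ge2^j$, since $B_{i,j}$ contains $a^i$ and $a^i+2^je^1$. By \eqref{eq:norm},
\[
\rho(x^C-a^i)\le\rho(b-a^i)+\rho(x^C-b)\le2^j+nD_{i,j}\le(n+1)D_{i,j}.
\]
If $j\ge1$, then $D_{i,j}$ is the weight of the missed subtree $S_{i,j-1}$. Since $T$ has $h+2$ levels, Proposition~\ref{prop:round} gives
\[
f_F(X)\le(n+1)\beta^{h+2}Z,\qquad Z=\sum_i\Big(D_{i,0}+\sum_{j:\,2^j<r_i}D_{i,j+1}\Big).
\]
We have $\operatorname{diam}B_{i,j}\le2^{j+2}$. By Lemma~\ref{lem:shift} and \eqref{eq:U}, some admissible shift satisfies
\[
Z\le4nh\Lambda(4m+16\,\OPT)\le128\,nh\Lambda\,\OPT.
\]
Finally, $h=O(\sqrt{\ln m/\ln\ln m})$, and we can take $N=m^{O(1)}$, so that $\beta=O(\ln^2m)$. Substitution gives the stated ratio.
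\end{proof}

\section{An Approximation Scheme in the Plane}\label{sec:plane}

The scheme of \cite{ARR} lets a connection cross a cell boundary only at prescribed portals. For a gauge, a short detour through a portal can be arbitrarily expensive. We show instead that a few centers can serve all connections that cross a given boundary.

Let $n=2$ and $0<\varepsilon\le1$. Take $U=\lceil4m/\varepsilon\rceil$, $\Lambda=2$ and $\delta=\varepsilon/h$. Then $h=O(\ln(m/\varepsilon))$, and $m\le\varepsilon\,\OPT$ by \eqref{eq:U}. Put $q=1+\lceil\log_{1+\delta}(2L)\rceil=O(h^2/\varepsilon)$.

\begin{lemma}\label{lem:kernel}
Let $Y\subset\R^2$ be finite and nonempty, and let $I$ be a closed axis-parallel segment of length $s\le L$. There is $K\subset Y$ with $|K|\le q$ such that
\[
d(p,K)\le(1+\delta)\,d(p,Y)+\delta s+1\quad\text{for all }p\in I\text{ with }d(p,Y)\le L.
\]
\end{lemma}

\begin{proof}
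Parametrize $I$ as $p(t)=p(0)+te^j$, $0\le t\le s$. The function $G(t)=d(p(t),Y)+t$ is continuous. For each threshold $\gamma=(1+\delta)^r$ with $0\le r<q$, let $t_\gamma$ be the largest $t$ with $G(t)\le\gamma$, if there is one. Put into $K$ a point $y^\gamma\in Y$ attaining $d(p(t_\gamma),Y)$.

If $d(p(t),Y)\le L$, then $G(t)\le2L$. So some threshold satisfies $G(t)\le\gamma\le(1+\delta)G(t)+1$. Then $t\le t_\gamma$, and \eqref{eq:norm} gives
\[
\rho(y^\gamma-p(t))\le d(p(t_\gamma),Y)+t_\gamma-t\le\gamma-t\le(1+\delta)\,d(p(t),Y)+\delta t+1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:plane}
For $n=2$, problem \eqref{eq:gmwp} has a deterministic algorithm with ratio $1+\varepsilon$ whose running time is $\exp(O(\varepsilon^{-1}\ln^4(m/\varepsilon)))$ times a polynomial in the input length. The implied constant is absolute.
\end{theorem}

\begin{proof}
Fix an admissible shift, and consider only cells that contain a demand point. A \emph{labeling} assigns to each such cell $C$ a set $K(C)\subset C\cap\Z^2$ of at most $2q$ points. Its \emph{size} is the cardinality of $X=\bigcup_CK(C)$, and its \emph{cost} is
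\[
\sum_id\Big(a^i,\bigcup_{C\ni a^i}K(C)\Big)\ge f_F(X).
\]

A cheapest labeling of size at most $k$ can be found by dynamic programming. Let $V(C,S,j)$ be the least cost of the demand points in $C$, given that the labels of the proper ancestors of $C$ have union $S$, and that $C$ and its descendants use at most $j$ points outside $S$. Labels of disjoint cells are disjoint. Hence, if $C$ has children $C_r$,
\[
V(C,S,j)=\min\Big\{\sum_rV(C_r,S\cup K,j_r)\ \Big|\ K\text{ a label for }C,\ |K\setminus S|+\sum_rj_r\le j\Big\}.
\]
At level $0$ the objective is instead $\sum_{a^i\in C}d(a^i,S\cup K)$. A knapsack recursion distributes $k$ among the cells of level $h$. For each cell there are $L^{O(qh)}=\exp(O(h^4/\varepsilon))$ pairs $(S,K)$. Trying all shifts therefore takes the stated time.

It remains to exhibit a cheap labeling. Round all coordinates of an optimal solution up to integers, obtaining $Y$. By \eqref{eq:norm}, each distance grows by at most $2$. Thus $s_i:=d(a^i,Y)\le U$ and $f_F(Y)\le\OPT+2m$. Let $S_i$ be the segment from $a^i$ to a point $y^i\in Y$ attaining $s_i$. Its diameter is at most $2s_i$. By Lemma~\ref{lem:shift}, some admissible shift has
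\[
\sum_iD(S_i)\le16h\,(2f_F(Y)+m).
\]
If $C$ has level $0$ or misses $Y$, put $K(C)=Y\cap C$. Otherwise, apply Lemma~\ref{lem:kernel} to $Y\cap C$ and to each of the two axis-parallel segments that bisect the closure of $C$, and let $K(C)$ be the union of the two resulting sets. This labeling has size at most $k$.

Let $C$ be the smallest cell containing $S_i$. If it has level $0$, then $y^i\in K(C)$. Otherwise $S_i$ meets a bisecting segment at a point $p$. We have $\rho(p-a^i)+\rho(y^i-p)=s_i$ and $y^i\in Y\cap C$. In both cases,
\[
d(a^i,K(C))\le(1+\delta)s_i+\delta D(S_i)+1.
\]
The cost is therefore at most
\[
(1+\delta)f_F(Y)+16\varepsilon\,(2f_F(Y)+m)+m=(1+O(\varepsilon))\,\OPT.
\]
Dividing $\varepsilon$ by an absolute constant completes the proof.
\end{proof}

\begin{remark}
The two algorithms use $F$ only to find the basis in Lemma~\ref{lem:basis}, to evaluate $\rho$, and to find a common point of two balls or decide that there is none. Their guarantees hold for nonpolyhedral gauges whenever these operations are available.
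\end{remark}

\section{Hardness of Approximation in Dimension Three}\label{sec:lower}

Let $\tau(H)$ be the minimum size of a vertex cover of a graph $H$. For every $h\ge1$ we construct an instance whose optimal value is $\tau(H)^h$, up to a known scale and an absolute constant factor. The centers form a tree. Raising one center makes it leave a group of demand points, and these can be served cheaply only if a vertex cover of its children is raised. The normalizations \eqref{eq:norm} and \eqref{eq:U} are not used in this section.

\subsection{The Graph and the Gauge}

There is a constant $\gamma_0>1$ such that, given a graph $G$ of maximum degree three and an integer $t_0$, it is NP-hard to distinguish $\tau(G)\le t_0$ from $\tau(G)\ge\gamma_0t_0$ \cite{BK}. We may assume $1\le|E(G)|\le3t_0$.

Let $H=(V,E)$ arise from $G$ by replacing each edge with a path of three edges, and let $M=|V|$. Then $\tau(H)=\tau(G)+|E(G)|\ge2$ \cite{Poljak}. With $t=t_0+|E(G)|$ and $\gamma=(\gamma_0+3)/4>1$, it is therefore NP-hard to distinguish
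\begin{equation}\label{eq:gap}
\tau(H)\le t\qquad\text{from}\qquad\tau(H)\ge\gamma t.
\end{equation}
For a point $x$ of $\R^2$ or $\R^3$, write $\ell_c(x)=x_2-cx_1$.

\begin{lemma}\label{lem:draw}
In polynomial time one can find distinct points $u^v\in\Z^2$ for $v\in V$, with coordinates $O(M)$, and integers $c(j)\in\{1,\dots,15\}$ and $\eta_j$ for $j\in E$, such that $\ell_{c(j)}(u^v)=\eta_j$ if and only if $v\in j$.
\end{lemma}

\begin{proof}
Number the vertices of $G$ by $1,2,\dots$, and put $u^v=(0,v)$. Greedily color the edges of $G$ with the five colors $2,5,8,11,14$ so that adjacent edges get different colors. For an edge $vw$ of color $c$ with $v<w$, replaced by the path $v,v',w',w$, reserve the line $\ell_{c-1}=v$ for $vv'$ and the line $\ell_{c+1}=w$ for $w'w$. All reserved lines are distinct, and each contains exactly one vertex of $G$.

Now process the edges of $G$ in turn. For an integer $s$, put $s'=v-w-s$ and
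\[
u^{v'}=(s,\ v+(c-1)s),\qquad u^{w'}=(s',\ w+(c+1)s').
\]
Both points lie on the line $\ell_c=v-s$, which we assign to $v'w'$. As $s$ varies, each new point moves along its reserved line. It lies on any other reserved or previously assigned line for at most one value of $s$. The new line contains any given earlier point for one value of $s$. So only $O(M)$ values cause an unwanted incidence, and we choose $s=O(M)$ outside them. The absence of unwanted incidences also makes all points distinct.
\end{proof}

From now on $u^v$ denotes the point $(u^v,0)\in\R^3$, and we call the third coordinate the \emph{height}. Fix $h\ge1$. Let $Q=C_0M^h$, where the absolute integer constant $C_0\ge100$ is so large that $\|u^v\|_\infty$ and $|\ell_c(u^v)|+1$ are at most $Q/8$ for all $v$ and all $1\le c\le15$. Put
\[
P=Q^{34},\quad R=P^{16},\quad\theta_c=Q^{c-15},\quad r_c=P^cQ^{-16},\quad g_c(x)=|\ell_c(x)|-\theta_cx_3,
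\]
and define
\begin{equation}\label{eq:gauge}
\rho(x)=\max\Big\{\|x\|_\infty,\ -Rx_3,\ \max_{1\le c\le15}P^cg_c(x)\Big\}.
\end{equation}
This is the gauge of a polytope $F$ with at most $6+1+30=37$ facets. Each $g_c$ is subadditive and satisfies $|g_c(x)|\le17\|x\|_\infty$. Hence $\|x\|_\infty\le\rho(x)\le R\|x\|_\infty$. Finally, put
\[
\pi=Q^{15}e^3,\qquad b^j=\Big(0,\ \eta_j-\frac14,\ \frac1Q-\frac1{4\theta_{c(j)}}\Big)\quad(j\in E).
\]
The next lemma says that $b^j$ is served cheaply from $\pi$, and also from an endpoint of $j$ once that endpoint is slightly raised.

\begin{lemma}\label{lem:gadget}
Let $j\in E$ and $c=c(j)$.
\begin{enumerate}[\rm(a)]
\item $g_c(u^v-b^j)=\theta_c/Q$ if $v\in j$, and $g_c(u^v-b^j)\ge1/2$ if $v\notin j$.
\item $\rho(\pi-b^j)\le r_c/Q^2$, and $\rho(u^v+e^3/Q-b^j)\le r_c/Q^2$ if $v\in j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $g_c(u^v-b^j)=|\ell_c(u^v)-\eta_j+\frac14|-\frac14+\theta_c/Q$. The integer $\ell_c(u^v)-\eta_j$ vanishes exactly when $v\in j$.

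(b) Note that $r_c/Q^2=P^{c-1}Q^{16}$. Both vectors $x$ in question have positive height and satisfy $|\ell_a(x)|\le Q/4$ for all $1\le a\le15$. For $x=\pi-b^j$ we have $Q^{15}\le x_3\le2Q^{15}$. So $g_a(x)\le0$ for all $a$, and $\rho(x)\le2Q^{15}$. For the second vector, $x_3=1/(4\theta_c)$ and $g_c(x)=0$. If $a>c$, then $\theta_ax_3\ge Q/4$, so $g_a(x)\le0$. If $a<c$, then $P^ag_a(x)\le P^{c-1}Q$. Together with $\|x\|_\infty\le Q^{15}$, this proves the claim.
\end{proof}

\subsection{The Recursive Instance}

For each word $\mu$ over $V$ of length $|\mu|\le h$, define a similarity $\Phi_\mu$ of ratio $R^{-|\mu|}$ by
\[
\Phi_\emptyset(x)=x,\qquad\Phi_{\mu v}(x)=\Phi_\mu\big(u^v+(x-\pi)/R\big).
\]
To view a point \emph{in the frame $\mu$} means to apply $\Phi_\mu^{-1}$ to it. For every $\mu$ with $|\mu|<h$, create the following demand points:
\begin{itemize}
\item for each $v\in V$, the \emph{anchor} $p^{\mu v}=\Phi_\mu(u^v)=\Phi_{\mu v}(\pi)$, repeated $QR^{|\mu|+1}$ times;
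\item for each $j\in E$, the \emph{edge point} $\Phi_\mu(b^j)$, repeated $QR^{|\mu|+1}/r_{c(j)}$ times.
\end{itemize}
The multiplicities are integers, and we shall separate the copies later. If the distance to the nearest center is $s$ in the frame $\mu$, then all copies of the anchor together cost $QRs$, and all copies of the edge point cost $QRs/r_{c(j)}$.

Let $k=M+\dots+M^h$ be the number of anchors. Without multiplicities there are at most $Q$ anchors and edge points in total. With multiplicities,
\begin{equation}\label{eq:size}
m\le Q^2R^h=M^{O(h^2)}.
\end{equation}

\begin{proposition}\label{prop:value}
With $\tau=\tau(H)$, this instance satisfies $\frac14\tau^hR\le\OPT\le3\tau^hR$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Fix a vertex cover $C$ of size $\tau$. Put a center at every anchor. If all letters of $\mu v$ belong to $C$, move the center from $p^{\mu v}$ to $\Phi_\mu(u^v+e^3/Q)$. Since $\rho(e^3)=1$, the anchors cost at most $(\tau+\dots+\tau^h)R\le2\tau^hR$.

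Consider an edge point $\Phi_\mu(b^j)$. If all letters of $\mu$ belong to $C$, which includes the empty word, serve it from the moved center of $\mu v$ with $v\in C\cap j$. Otherwise serve it from $p^\mu=\Phi_\mu(\pi)$. By Lemma~\ref{lem:gadget}(b) it costs at most $R/Q$. So all edge points together cost at most $R$.

\smallskip
\emph{Separation of the scales.} For $|\mu|<h$ define
\[
A_{\mu v}=\Phi_\mu(u^v+\tfrac1{10}F),\qquad B_{\mu,j}=\Phi_\mu(b^j+r_{c(j)}F),
\]
and for $|\mu|\le h$ let $K_\mu=\Phi_\mu([-P^{15},P^{15}]^3)$. The following facts hold in the frame $\mu$, for $|\mu|<h$.
\begin{enumerate}[(i)]
\item In the maximum norm, $K_{\mu v}$ lies within $2/P$ of $u^v$, and $A_{\mu v}$ lies within $1/10$ of $u^v$. Hence the sets $A_{\mu v}\cup K_{\mu v}$, $v\in V$, are pairwise disjoint.
\item These sets and all $B_{\mu,j}$ are contained in $K_\mu$.
\item If $\mu\ne\emptyset$, then $A_\mu$ is $\pi+\frac R{10}F$. By the term $-Rx_3$ in \eqref{eq:gauge}, its points have height at least $Q^{15}-1/10$. So $A_\mu$ misses every $A_{\mu v}\cup K_{\mu v}$.
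\end{enumerate}
By (ii) and induction, $A_\omega\cup K_\omega\subset K_\mu$ whenever $\mu$ is a proper prefix of $\omega$. If one of two nonempty words is a proper prefix of the other, we apply (iii) to the shorter one. If neither is a prefix of the other, we apply (i) to their longest common prefix. This shows that the $k$ sets $A_\omega$ are pairwise disjoint, and that $K_\mu$ can meet $A_\omega$ only if $\mu$ is a prefix of $\omega$ or equal to it.

\smallskip
\emph{Lower bound.} Suppose that $|X|\le k$ and $f_F(X)<\tau^hR/4$. Then $f_F(X)<QR/400$, so every $A_\omega$ and every $B_{\mu,j}$ contains a center. Consequently $X$ consists of exactly one point $x^\omega$ from each $A_\omega$.

Call $\mu v$ \emph{raised} if $x^{\mu v}$ has height at least $1/(4Q)$ in the frame $\mu$. By (i), a raised word $\omega$ has $x^\omega\notin K_\omega$. We claim:
\begin{quote}
If $|\mu|<h$ and $\mu$ is empty or raised, then $\{v\mid\mu v\text{ is raised}\}$ is a vertex cover of $H$.
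\end{quote}
Fix $j\in E$, let $c=c(j)$, and take $x^\omega\in B_{\mu,j}\subset K_\mu$. By the preceding observations, $\omega$ begins with $\mu v$ for some $v$. Write $x^\omega$ as $u^v+\Delta$ in the frame $\mu$. Membership in $B_{\mu,j}$ gives $g_c(u^v+\Delta-b^j)\le r_c/P^c=Q^{-16}$. By subadditivity,
\begin{equation}\label{eq:key}
g_c(u^v-b^j)\le Q^{-16}+g_c(-\Delta).
\end{equation}
By Lemma~\ref{lem:gadget}(a), the left side is at least $\theta_c/Q\ge Q^{-15}$. If $\omega\ne\mu v$, then $x^\omega\in K_{\mu v}$ and $g_c(-\Delta)\le34/P\le Q^{-16}$, which contradicts \eqref{eq:key}. Hence $\omega=\mu v$ and $\rho(\Delta)\le1/10$. It follows that $\Delta_3\le1/10$ and
\[
g_c(-\Delta)=g_c(\Delta)+2\theta_c\Delta_3\le Q^{-16}+2\theta_c\Delta_3.
\]
Now \eqref{eq:key} gives $g_c(u^v-b^j)\le2Q^{-16}+2\theta_c\Delta_3<1/2$, so $v\in j$. Since $Q^{-16}\le\theta_c/Q^2$, the same inequality yields
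\[
\Delta_3\ge\frac1{2Q}-\frac1{Q^2}\ge\frac1{4Q}.
\]
Thus $\mu v$ is raised, and the claim is proved.

By the claim, at least $\tau^h$ words of length $h$ are raised. For each such word $\omega$, the center nearest to $p^\omega$ is $x^\omega$, because it is the only center in the ball $A_\omega$. This anchor therefore costs at least $QR/(4Q)=R/4$. We obtain $f_F(X)\ge\tau^hR/4$, a contradiction.
\end{proof}

Recall that the Exponential Time Hypothesis \cite{IP} excludes algorithms that solve 3-SAT with $\nu$ variables in time $2^{o(\nu)}$.

\begin{theorem}\label{thm:lower}
For every fixed $n\ge3$, the following statements hold for problem \eqref{eq:gmwp}. For $n=3$ they hold even if $F$ has at most $37$ facets.
\begin{enumerate}[\rm(a)]
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a constant ratio.
\item Let $0<\varepsilon<1/2$. Unless every problem in $\mathrm{NP}$ has a quasi-polynomial algorithm, no quasi-polynomial algorithm has ratio $\exp((\ln m)^{1/2-\varepsilon})$.
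\item Under the Exponential Time Hypothesis, there is $c_0>0$ such that no polynomial-time algorithm has ratio $\exp(c_0\sqrt{\ln m/\ln\ln m})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Move the copies of the demand points to distinct rational positions, each by at most $1/(8m)$ in the maximum norm. This changes $f_F$ by at most $R/8$ everywhere. The resulting instance can be written down in time $M^{O(h^2)}$ and satisfies
\[
\tfrac18\tau(H)^hR\le\OPT\le4\tau(H)^hR.
\]
For $n>3$, append zero coordinates and use $F\times[-1,1]^{n-3}$, which leaves $\OPT$ unchanged. An algorithm whose ratio on this instance is less than $\gamma^h/32$ therefore decides \eqref{eq:gap}.

(a) Take $h$ to be a sufficiently large constant.

(b) Take $h=\lceil(\ln M)^{1/\varepsilon}\rceil$. By \eqref{eq:size}, $\ln m=O(h^{2+\varepsilon})$. So the reduction is quasi-polynomial, and $(\ln m)^{1/2-\varepsilon}=o(h)$.

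(c) A 3-SAT formula with $\nu$ variables reduces to \eqref{eq:gap} with $M=\nu^{O(1)}$. Take $h=\lceil\nu^{1/3}\rceil$. Then $\ln m=O(h^2\ln h)=o(\nu)$, and $\sqrt{\ln m/\ln\ln m}=O(h)$. For small $c_0$, an algorithm as in (c) would solve 3-SAT in time $2^{o(\nu)}$.
\end{proof}

\begin{remark}
The gauge must vary with the instance, since the Euclidean schemes give the ratio $(1+\varepsilon)\kappa$ with $\kappa=\|F\|\|F^\circ\|$. This dependence on $\kappa$ cannot be greatly improved. Our gauge has $\kappa\le\sqrt3R$, so $\ln\kappa=O(h^{1+\varepsilon})$ in the proof of (b). Under the assumption of (b), no quasi-polynomial algorithm in $\R^3$ therefore has ratio $O(\exp((\ln\kappa)^{1-\varepsilon}))$.
\end{remark}

\section{Conclusion}\label{sec:con}

Passing from norms to gauges changes the approximability of the multi-source Weber problem. In the plane, every gauge still allows a $(1+\varepsilon)$-approximation in quasi-polynomial time, uniformly in its asymmetry. From dimension three on, the threshold is $\exp((\ln m)^{1/2+o(1)})$. More precisely, under the Exponential Time Hypothesis, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the logarithm of the best polynomial-time ratio in each fixed dimension $n\ge3$ up to a factor $O(\ln\ln m)$. Removing this factor remains open. We also do not know whether the planar scheme can be made polynomial, or what the best dependence on $n$ is.

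\begin{thebibliography}{99}
\small
\bibitem{AKPW} N. Alon, R. M. Karp, D. Peleg, D. West, A graph-theoretic game and its application to the $k$-server problem, \emph{SIAM J. Comput.} 24 (1995).
\bibitem{Arora} S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, \emph{J. ACM} 45 (1998).
\bibitem{ARR} S. Arora, P. Raghavan, S. Rao, Approximation schemes for Euclidean $k$-medians and related problems, \emph{Proc. STOC}, 1998.
\bibitem{AK} B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, \emph{J. Comput. System Sci.} 74 (2008).
\bibitem{Bartal} Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, \emph{Proc. FOCS}, 1996.
\bibitem{BK} P. Berman, M. Karpinski, On some tighter inapproximability results, \emph{Proc. ICALP}, 1999.
\bibitem{Chvatal} V. Chv\'atal, A greedy heuristic for the set-covering problem, \emph{Math. Oper. Res.} 4 (1979).
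\bibitem{CFS} V. Cohen-Addad, A. E. Feldmann, D. Saulpic, Near-linear time approximation schemes for clustering in doubling metrics, \emph{J. ACM} 68 (2021).
\bibitem{CKSS} V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn, Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces, arXiv:2603.09846.
\bibitem{CP} A. Com\u{a}neci, F. Plastria, Breakdown points of Fermat--Weber problems under gauge distances, arXiv:2306.13424.
\bibitem{Frank} A. Frank, Some polynomial algorithms for certain graphs and hypergraphs, \emph{Proc. Fifth British Combinatorial Conference}, 1976.
\bibitem{HLNY} N. H. Hai, V. S. T. Long, N. M. Nam, N. D. Yen, Stability analysis of generalized multi-source Weber problems, arXiv:2609.16703.
\bibitem{HK} E. Halperin, R. Krauthgamer, Polylogarithmic inapproximability, \emph{Proc. STOC}, 2003.
\bibitem{IP} R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, \emph{J. Comput. System Sci.} 62 (2001).
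\bibitem{JKS} R. Jaiswal, A. Kumar, S. Sen, A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems, arXiv:1201.4206.
\bibitem{LV} J.-H. Lin, J. S. Vitter, $\epsilon$-approximations with minimum packing constraint violation, \emph{Proc. STOC}, 1992.
\bibitem{LN} V. S. T. Long, N. M. Nam, Generalized multi-source Weber problems with product constraint sets: theory and algorithms, arXiv:2612.45787.
\bibitem{LNTV} V. S. T. Long, N. M. Nam, T. Tran, N. T. T. Van, Qualitative analysis and adaptive boosted DCA for generalized multi-source Weber problems, arXiv:2409.13635.
\bibitem{LM} F. Lucke, F. Mann, Reducing graph parameters by contractions and deletions, arXiv:2210.10503.
\bibitem{MS} N. Megiddo, K. J. Supowit, On the complexity of some common geometric location problems, \emph{SIAM J. Comput.} 13 (1984).
\bibitem{Plastria} F. Plastria, On destination optimality in asymmetric distance Fermat--Weber problems, \emph{Ann. Oper. Res.} 40 (1992).
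\bibitem{Poljak} S. Poljak, A note on stable sets and colorings of graphs, \emph{Comment. Math. Univ. Carolin.} 15 (1974).
\bibitem{Van} N. T. T. Van, Moreau envelope-based clustering for generalized multi-source Weber problem, arXiv:2604.02540.
\end{thebibliography}

\end{document}
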